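# Learning from Different Teachers: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Krikis proved that a learner with only black-box access to its own programming system can be taught every partial recursive function, given a recursive bound on how much slower it is than its teacher. Their learner never settles on a wrong program, whatever its teacher or its programming system. We give a simpler proof of this theorem at full strength. The teacher announces one deadline per round, and the learner keeps its guess until the guess fails a test. We also give a simpler proof that the speed assumption cannot be dropped, even for primitive recursive acceptable systems. There a single formula replaces a stage construction and a counting argument.

**Keywords:** inductive inference, teacher, function box, complexity bound, reliable identification

## 1. Introduction

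This paper revisits the model of teaching of Angluin and Krikis (2003). A teacher and a learner each have oracle access to a programming system, called a function box. The teacher holds a program for the target function, but that program may mean nothing in the learner's box. Their main theorem (Theorem 2 of their paper) says that teaching is nevertheless possible if the learner's box is slower than the teacher's by at most a given recursive amount. A companion result (their Theorem 4 and its corollaries) says that some such assumption is needed. We reprove both, using none of their lemmas.

The method behind the positive result has a long history. Gold (1967) introduced identification by enumeration, and Blum and Blum (1975) used complexity bounds to abandon programs that run too long. Angluin and Krikis had the teacher compute such bounds from its own running times, and we keep that idea. More recently, Papazov and Flammarion (2025) have studied learning from observed time bounds, for a learner that knows its programming system and receives truthful observations. The journal proofs of Angluin and Krikis are the simplest earlier proofs of the two results that we know of.

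The complication in the positive result is that the teacher's bound may be too small at finitely many inputs. Following Blum and Blum, Angluin and Krikis make the learner search for a pair consisting of a program and a constant that covers the exceptions. We remove the search for the constant. The teacher adds the number of the round to its bound, so a suitable program passes every sufficiently late test. One case distinction then proves both that the learner succeeds and that it cannot be misled.

The ingredients of this argument are known in other settings. A time bound that is only eventually large enough is familiar from the work of Adleman and Blum (1991) on inference with oracles. Moving on after each failure, through a list that repeats every candidate infinitely often, appears in the usual proof of the union theorem of Minicozzi (1976) and in the universal strategies of Goldreich, Juba, and Sudan (2012). Our contribution is to use them to simplify the teaching protocol and its analysis.

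For the negative result we keep the idea of withholding the values of the learner's current guess. It comes from the Appendix of Angluin and Krikis, who credit their referees with that proof. What we add is a direct definition of the box.

## 2. Preliminaries

The definitions in this section are those of Angluin and Krikis (2003). We write $\mathbf N$ for $\{0,1,2,\dots\}$ and $\mathrm{Dom}(f)$ for the domain of a partial function $f$. A function *extends* $f$ if it is defined and agrees with $f$ throughout $\mathrm{Dom}(f)$.

### 2.1. Function boxes

A *function box* is a total recursive map $g:\mathbf N^3\to\mathbf N\cup\{?\}$. If the sequence
$$g(i,x,0),\ g(i,x,1),\ g(i,x,2),\ \dots$$
contains a number, then $g_i(x)$ is the first such number and $G_i(x)$ is the value of the third argument at which it occurs. Otherwise both are undefined. We think of $G_i(x)$ as the running time of program $i$ on input $x$. For a second box $g'$ we write $g'_i$ and $G'_i$.

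The map $(i,x)\mapsto g_i(x)$ is always partial recursive. The box is *universal* if every partial recursive function equals some $g_i$. It is *acceptable* if it is universal and has a total recursive *composition function* $c$, that is, one satisfying $g_{c(i,j)}=g_i\circ g_j$ for all $i$ and $j$.

Let $b(x,s)$ be total recursive. The box $g$ is *$b$-related* to $g'$ if for each $i$ there is a $j$ such that $g_j$ extends $g'_i$ and
$$G_j(x)\le b(x,G'_i(x))\quad\text{for all but finitely many }x\in\mathrm{Dom}(g'_i). \tag{1}$$

### 2.2. Learners and teachers

A *presentation* of a partial recursive function $f$ is an infinite sequence of pairs $(x,f(x))$ and pause symbols $*$ in which every $x\in\mathrm{Dom}(f)$ occurs.

A learner $L$ and a teacher $T$ are oracle Turing machines. We write $L(g)$ and $T(g')$ to show their oracles. Both can read an *examples tape* holding a presentation of the target $f$. The teacher can also read an *answer tape* holding an index $i$ such that $g'_i$ extends $f$. The machines take turns, beginning with the learner, and exchange messages when control passes between them.

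The learner writes a sequence of guesses. It *converges to $j$* if this sequence is finite and ends with $j$, or is infinite and eventually equal to $j$. The convergence is *correct* if $g_j$ extends $f$.

We say that $L(g)$ *learns $f$ from* $T(g')$ if some $g'_i$ extends $f$, and the learner converges correctly for every such $i$ and every presentation of $f$.

The learner is *box-and-teacher-proof* if it never converges incorrectly. This must hold for every function box, every presentation of a partial recursive function, and every infinite sequence of finite messages supplied in place of the teacher's replies.

## 3. Learning with deadlines

We can now state and prove the main theorem.

**Theorem 1** (Angluin & Krikis, 2003, Theorem 2). *There is a box-and-teacher-proof learner $L^*$, and for each total recursive $b$ a teacher $T_b^*$, with the following property. Whenever $g'$ is a universal function box and $g$ is a function box $b$-related to $g'$, the learner $L^*(g)$ learns every partial recursive function from $T_b^*(g')$.*

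**Proof:** Let $f$ be the target, and let $D_n$ be the set of arguments $x$ that occur in the first $n$ entries of the examples tape. Let $z_n$ be the teacher's $n$th message, where a message that is not a numeral is read as $0$. An index $j$ *passes test $n$* if
$$g_j(x)=f(x)\quad\text{and}\quad G_j(x)\le z_n\qquad\text{for all }x\in D_n.$$
The learner can decide this from the finitely many values $g(j,x,s)$ with $x\in D_n$ and $s\le z_n$. Its algorithm is given in figure 1.

```
Put a marker at the start of the list 0,1, 0,1,2, 0,1,2,3, ...
For n = 1, 2, 3, ...
    Guess the marked index j, and obtain z_n from the teacher.
    If j fails test n, move the marker one place to the right.
```

*Figure 1.* The learner $L^*$.

Whatever the box and the messages, one of two things happens.

* **(A)** The marker comes to rest on an index $j$. Then the learner converges to $j$, and $j$ passes all but finitely many tests. Each $x\in\mathrm{Dom}(f)$ lies in $D_n$ for all large $n$, so $g_j$ extends $f$.
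* **(B)** The marker visits and leaves every place in the list. Then every index is guessed infinitely often and fails infinitely many tests. In particular, the learner does not converge.

In neither case does the learner converge incorrectly, so $L^*$ is box-and-teacher-proof.

The teacher $T_b^*$, with $i$ on its answer tape, sends
$$z_n=n+\sum_{x\in D_n}b(x,G'_i(x)).$$
It can compute this number because $D_n\subseteq\mathrm{Dom}(f)\subseteq\mathrm{Dom}(g'_i)$.

Now suppose that $g'$ is universal, so that $f$ has an index in $g'$, and that $g$ is $b$-related to $g'$. Given the index $i$ on the answer tape, choose $j$ so that $g_j$ extends $g'_i$ and (1) holds. Once $n$ exceeds the values of $G_j$ at the finitely many exceptions to (1), the index $j$ passes test $n$: the term $n$ covers the exceptions, and the sum covers every other $x\in D_n$. This rules out (B). Hence (A) holds, and the learner converges correctly. $\square$

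## 4. What no teacher can do

We next show that no teacher and learner can cope with every acceptable box for the learner. Let $t$ be the standard Turing machine box: $t(i,x,s)$ is the output of machine $i$ on input $x$ if it halts within $s$ steps, and is $?$ otherwise. We use only the following textbook facts (Kleene, 1952; Machtey & Young, 1978).

1. The box $t$ is primitive recursive and acceptable, and each of its functions has more than one index.
2. Under the usual coding, reading the tapes in a configuration of an oracle machine is primitive recursive. So is computing the next configuration, given the oracle's answer if one is needed.
3. The primitive recursive functions are closed under course-of-values recursion. That is, if $C_{n+1}$ is a primitive recursive function of the code of $(C_0,\dots,C_n)$, then $n\mapsto C_n$ is primitive recursive.

Let $Z$ be the function with $Z(x)=0$ for all $x$.

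**Theorem 2** (Angluin & Krikis, 2003, Theorem 4 and Corollary 5). *For every learner $L$, teacher $T$, and function box $g'$, there is a primitive recursive acceptable function box $g$ such that $L(g)$ does not learn $Z$ from $T(g')$.*

**Proof:** If $g'$ has no index for $Z$, take $g=t$. Otherwise put such an index on the answer tape, and put $(0,0),(1,0),(2,0),\dots$ on the examples tape. Everything except the learner's box is now fixed and computable. A single machine $M$, with that box as its only oracle, can therefore simulate the whole interaction and write the learner's guesses. We make $M$ idle for at least $x+s$ steps before each query $(i,x,s)$, which does not change its sequence of guesses.

Let $C_n$ be the configuration of $M(g)$ after $n$ steps, repeating the final configuration if $M$ halts. Let $h(n)$ be the last complete guess recorded in $C_n$, or $0$ if there is none. The box $g$ is given by
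$$g(i,x,s)=\begin{cases}?&\text{if }h(x+s)=i,\\ t(i,x,s)&\text{otherwise.}\end{cases} \tag{2}$$

This definition is not circular. A query $(i,x,s)$ made at step $n+1$ has $x+s\le n$, so (2) determines its answer from $C_0,\dots,C_n$. Thus the configurations are defined by course-of-values recursion. By facts 1–3, the map $n\mapsto C_n$ is primitive recursive, and hence so are $h$ and $g$.

Suppose the learner converges to $e$. Then $h(n)=e$ for all $n$ from some $n_0$ on. By (2), $g_e(x)$ is undefined for all $x\ge n_0$, so $g_e\ne Z$. Hence the learner does not converge correctly.

It remains to check that $g$ is acceptable. If $h$ is not eventually equal to $i$, then $g_i=t_i$. Indeed, for each $x$ the entry $g(i,x,s)$ is always $?$ or $t(i,x,s)$, and it is $t(i,x,s)$ for arbitrarily large $s$. So there is an index $e$ such that $g_i=t_i$ for all $i\ne e$.

Choose $d$ with $t_d=g_e$, and $e'\ne e$ with $t_{e'}=t_e$. Let $\alpha$ and $\beta$ be the identity function, except that $\alpha(e)=d$ and $\beta(e)=e'$. Both are recursive, and
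$$g_i=t_{\alpha(i)}\quad\text{and}\quad t_i=g_{\beta(i)}\qquad\text{for all }i.$$
Therefore $g$ is universal. If $c$ is a recursive composition function for $t$, then $\beta(c(\alpha(i),\alpha(j)))$ is one for $g$. $\square$

A learner with no teacher is the special case in which $L$ never passes control to $T$ and $g'=t$. Theorem 2 therefore includes Theorems 1 and 4 of Angluin and Krikis.

## 5. Discussion

The original proof of the main theorem uses a learner that searches over pairs of an index and a constant. It runs a possibly endless test of each pair and writes an extra guess to force a mind change. The analysis constructs a successful pair, passes to the least one, and observes that all earlier pairs are rejected. A separate argument then shows that the learner is box-and-teacher-proof.

In our proof the learner has one unbounded loop, and every test is finite. There is no search for a constant, no extra guess, and no least successful candidate. Both conclusions follow from the alternatives (A) and (B), and the only thing to verify about the teacher is that some index passes almost all of its tests.

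For the negative results, Angluin and Krikis give two arguments. The first reduces the problem to Gold's theorem that the total recursive functions cannot be identified in the limit. The second, needed for primitive recursive boxes, fills in a table in stages. It uses blocks of growing length and a count of the learner's queries to show that some entries remain free. Formula (2) replaces both arguments. Because the learner is slowed down, each entry is determined before it can be requested, and nothing has to be counted.

The proof of Theorem 1 uses the boxes only as oracles and the target only through its presentation. It therefore also applies to nonrecursive boxes and to any target that has an extension in the teacher's box, a generalization that Angluin and Krikis anticipated. We have not treated their Theorem 3, a separate partial converse for primitive recursive boxes.
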